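# Bearing-Only Formation Tracking Without Communication: A Square-Root Limit on Velocity Accuracy Under Bounded Bearing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent bearing-only laws drive the velocity error of a formation to zero without communication, even when the leaders accelerate unpredictably. We determine how much of this accuracy survives when each bearing has an error below $\varepsilon$ and bearing rates are derived from the measured bearings. Let $\delta$ bound the leaders' acceleration, and let $\ell$ be the largest distance, along sensing edges, from a follower to the leaders.

For small $\varepsilon$, every deterministic causal law that keeps position errors small compared with the edge lengths has a worst-case steady-state velocity error of at least $(1-o(1))\sqrt{2\delta\varepsilon\ell/3}$. This holds for every graph and with unlimited inputs. When the edges are short compared with $\ell$, the bound rises to $(1-o(1))\sqrt{2\delta\varepsilon\ell}$.

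The latter constant is asymptotically sharp for deep formations whose leaders are triangulated by nearby followers. It is attained locally by Euler–Lagrange followers that signal through small motions, given the target geometry, a common clock and a parameter bound. In contrast, on an explicit bounded-degree formation of $n$ point masses, the bearing-rate law of Song, Liu and Feng has an error of at least $2^{n/8}\sqrt{\delta\varepsilon}$ for small $\varepsilon$, while the optimum is asymptotic to $\sqrt{n\delta\varepsilon}$.

**Index Terms:** Bearing-only formation, Euler–Lagrange systems, fundamental limitations, measurement errors, multi-agent systems.

## I. Introduction

Bearing-only control allows a team of vehicles to hold a formation with cameras in place of radios and range sensors. Bearing rigidity and localizability tell when the measured directions determine the formation [3], [4]. Tracking laws for constant-velocity leaders were built on this theory in [5].

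Accelerating leaders are harder to follow, because no follower is told their velocity. Song, Xie and Huang [6] treated integrator agents, assuming that rigidity persists along the motion. Song, Liu and Feng [1] treated uncertain Euler–Lagrange (EL) followers. They proved that a damping term built from the signs of the bearing rates gives, locally, a vanishing velocity error and a bounded position error. Their sequel [2] makes this conclusion global for planar double integrators on Henneberg-type graphs, assuming that no collision occurs. These guarantees are for exact bearings, and they leave open how accurately velocities can be matched with a sensor of finite resolution.

Several related limits are known.

- A signal with second derivative at most $\delta$, observed with error at most $N$, can be causally differentiated with error $2\sqrt{\delta N}$ and no better [7], [8].
- Scaling limits for vehicle networks under process disturbances are known for linear feedback [9] and for general discrete-time controllers [10].
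- Klein and Suri [11] studied a single tracker whose sensing error is proportional to range.

We know of no earlier bound that covers all communication-free laws for the present problem. There are three difficulties.

- **(C1)** Motion can carry messages [12]–[14], and digital messages do not accumulate noise. Lumping the errors along a path into $N=\varepsilon\ell$ would suggest the limit $2\sqrt{\delta\varepsilon\ell}$, but the law constructed below beats this value.
- **(C2)** Inputs are unbounded and sensing is instantaneous, so the model imposes no speed limit on information.
- **(C3)** A bearing shows only transverse displacement, and a chain of such projections can amplify errors exponentially.

The contributions, compared with earlier guarantees in Table I, are the following.

1) *A lower bound for all laws* (Theorem 1). The tracking specification itself limits the speed of information. A follower whose knowledge is $T$ seconds old, and whose velocity error must stay below $w$, has only the speed $w-\delta T$ left for signalling. We construct bearing errors that turn this budget into a pure delay on each edge.

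2) *A matching law* (Theorem 2 and Corollary 1). Suppose that each follower is connected to a follower that sees two leaders in nonparallel directions. For small $\varepsilon$, a local law based on known geometry and a common clock achieves an accuracy independent of the rigidity eigenvalue. Its leading term equals the lower bound if the edges are short and these triangulating followers lie near all the leaders' neighbors.

3) *An exponential gap* (Theorem 3 and Section IV). For unit point masses and small $\varepsilon$, the law of [1] obeys a lower bound of the same form, with $\ell$ replaced by a bearing compliance $\kappa\ge\ell$. The compliance can be exponential in $n$.

**Table I.** Steady-state velocity error (leading terms, under the hypotheses of each result)

| Result | Bearings | Laws covered | Error |
|---|---|---|---|
| [1], [2] | exact | specific designs | $0$ |
| Theorem 1 | error $<\varepsilon$ | all | $\ge\sqrt{2\delta\varepsilon\ell/3}$ |
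| Theorem 1, short edges | error $<\varepsilon$ | all | $\ge\sqrt{2\delta\varepsilon\ell}$ |
| Corollary 1 | error $<\varepsilon$ | optimal | $=\sqrt{2\delta\varepsilon\ell}$ |
| Theorem 3 | error $<\varepsilon$ | law of [1] | $\ge\sqrt{2\delta\varepsilon\kappa}$ |

Section II states the problem, Section III proves the main results, Section IV gives two examples, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $E_1,\dots,E_d$ is the standard basis of $\mathbb R^d$, $d\ge2$. For a unit vector $g$, $P_g=I-gg^T$. The sign function acts componentwise.

## II. Preliminaries and Problem Statement

### A. Model and Dynamics

There are $n$ agents, of which $n_f$ are followers. Agent $i$ has position $p_i$, velocity $v_i$ and target $p_i^*=q_i+y(t)$, where the $q_i$ are distinct constant points. The leaders stay on their targets and have velocity $v_r=\dot y$. Write $\tilde p_i=p_i-p_i^*$ and $\tilde v_i=v_i-v_r$.

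As in [1], the followers obey
$$M_i(p_i)\ddot p_i+C_i(p_i,\dot p_i)\dot p_i+G_i=u_i. \tag{1}$$
Here $M_i\succ0$, the matrix $\dot M_i-2C_i$ is skew symmetric, and $M_i\dot x+C_ix+G_i=Y_i(p_i,\dot p_i,x,\dot x)\Theta_i$ with a known regressor $Y_i$ and an unknown constant $\Theta_i$. Theorem 1 does not use (1).

### B. Graph Theory and Formation Configuration

The sensing graph is undirected, and edges between leaders are ignored. For an edge $(i,j)$, put
$$e_{ij}=p_j-p_i,\qquad g_{ij}=e_{ij}/\|e_{ij}\|,\qquad L_{ij}=\|q_j-q_i\|,\qquad g_{ij}^*=(q_j-q_i)/L_{ij}.$$
Let $L$ and $\underline L$ be the largest and smallest edge lengths. With the edges oriented and indexed by $k$, let $\bar R$ be the follower part of the incidence matrix, tensored with $I_d$. The follower block of the target bearing Laplacian is $\mathcal B_{ff}^*=\bar R^T\operatorname{diag}(P_{g_k^*})\bar R$.

**Assumption 1.** $\lambda^*:=\lambda_{\min}(\mathcal B_{ff}^*)>0$.

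In particular, each follower has a path to a leader. Let $\ell_i$ be the length of a shortest such path from agent $i$, with weights $L_{ij}$. The *depth* of the formation is $\ell=\max_i\ell_i$. Its *bearing compliance* is
$$\kappa=\max\Big\{\max_i\|\varphi_i\| \;:\; \varphi=0\text{ at the leaders},\ \ \|P_{g_{ij}^*}(\varphi_j-\varphi_i)\|\le L_{ij}\text{ on all edges}\Big\}. \tag{2}$$
It is finite by Assumption 1. Deleting the projections in (2) gives exactly $\ell$, so $\kappa\ge\ell$.

### C. Measurements and Control Laws

Follower $i$ receives one locally Lipschitz unit-vector signal $\hat g_{ij}$ for each neighbor $j$. A *communication-free law* assigns to each follower a map from its initial state and its signals to a $C^1$ trajectory $p_i$. The map is causal: signals that agree up to time $t$ produce trajectories that agree up to time $t$.

This definition permits arbitrary memory, unbounded inputs, exact knowledge of the follower's own state, and exact differentiation of $\hat g_{ij}$. A law may use a common clock and all constants of the problem. A separate, more accurate sensor for bearing rates is outside the model.

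### D. Problem Statement

**Assumption 2.** The admissible leader motions are those for which $v_r$ is $\delta$-Lipschitz and $\|v_r\|\le V$. Here $\delta>0$, $0<\varepsilon<\pi/2$ and $V\ge\sqrt{2\delta\varepsilon\ell}$.

For fixed $V>0$, the last inequality holds once $\varepsilon$ is small.

Fix a law and an initial state. A *history* consists of an admissible leader motion and of signals on an interval $[0,t_0]$, such that the resulting trajectories satisfy
$$e_{ij}(t)\ne0,\qquad \angle\big(\hat g_{ij}(t),g_{ij}(t)\big)<\varepsilon \tag{3}$$
for every follower $i$ and neighbor $j$. A *run* is the same object on $[0,\infty)$. The law *achieves* $(w,b)$ if

(i) every history extends to a run along every admissible continuation of the leader motion, and

(ii) every run satisfies $\limsup_{t\to\infty}\|\tilde v_i\|\le w$ and $\limsup_{t\to\infty}\|\tilde p_i\|\le b$ for all $i$.

*Problem:* Find the smallest achievable $w$ when $b$ is small compared with the edge lengths.

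*Remark 1.* Condition (i) only prevents (ii) from holding vacuously. No bound is placed on transients or settling times.

## III. Main Results

### A. A Lower Bound for All Laws

Put $L_*=\min\{L,\ell\}$ and
$$\Phi(\alpha)=\sqrt{2\delta\alpha/3}\,\Big(\sqrt{3\ell+L_*}-\sqrt{L_*}\Big).$$
Since $0<L_*\le\ell$, one has $\sqrt{2\delta\alpha\ell/3}\le\Phi(\alpha)\le\sqrt{2\delta\alpha\ell}$. We need two lemmas, which are proved in Appendix A.

**Lemma 1.** Suppose that a law achieves $(w,b)$, and let $w'>w$ and $b'>b$. There is a history on some $[0,t_0]$, with $t_0\ge1$ and $v_r(t_0)=0$, such that every history extending it satisfies
$$\|\tilde v_i(t)\|\le w',\qquad \|\tilde p_i(t)\|\le b'\qquad(t\ge t_0-1). \tag{4}$$

**Lemma 2.** Let $\alpha>0$, $w_1=\Phi(\alpha)$ and $T=w_1/\delta$. There are numbers $T_i\in[0,T]$, equal to $0$ at the leaders and to $T$ at some follower, such that every edge with $\tau=T_i-T_j>0$ satisfies
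$$(w_1-\delta T_j)\tau+\tfrac12\delta\tau^2\le\alpha L_{ij}. \tag{5}$$

**Theorem 1.** Under Assumptions 1 and 2, suppose that a communication-free law achieves $(w,b)$ from some initial state, with $2b<\underline L$. Put $\varepsilon_b=(1-2b/\underline L)\sin\varepsilon$. Then
$$w\ \ge\ \Phi(\varepsilon_b)\ \ge\ \max\Big\{\sqrt{2\delta\varepsilon_b\ell/3},\ \ \sqrt{2\delta\varepsilon_b}\,\big(\sqrt\ell-\sqrt{L/3}\big)\Big\}. \tag{6}$$

*Proof:* The second inequality is elementary. For the first, suppose that $w<\Phi(\varepsilon_b)$. Choose $b'>b$, $\alpha$ and $w'$ with
$$0<\alpha<(1-2b'/\underline L)\sin\varepsilon,\qquad w<w'<w_1:=\Phi(\alpha).$$
Take $T$ and $T_i$ from Lemma 2. Take the history from Lemma 1, and shift time so that $t_0=0$.

Let $\mathcal Y$ be the set of all $\delta$-Lipschitz continuations of $v_r$ to $[0,T]$. They are admissible, because $v_r(0)=0$ and $\delta T=w_1\le V$. We construct signals under which follower $i$ learns the continuation with delay $T_i$.

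*Step 1: the signals.* For $t\in[-1,T]$, define
$$\theta_i(t)=\max\{0,t-T_i\},\qquad s_{ij}(t)=\min\{t,\theta_i(t)+T_j\},$$
$$\hat e_{ij}(t)=p_j(s_{ij})+(t-s_{ij})\,v_r(\theta_i)-p_i(t). \tag{7}$$
Thus the recent motion of $j$ is replaced by an extrapolation. For $t\le0$ one has $\hat e_{ij}=e_{ij}$.

Choose $h\in(0,1]$ such that $T/h$ is an integer and, on every edge,
$$\alpha L_{ij}+2w_1h<(L_{ij}-2b')\sin\varepsilon. \tag{8}$$
Take $h$ so small that, in addition, every vector within $2w_1h$ of $e_{ij}(0)$ makes an angle below $\varepsilon$ with $\hat g_{ij}(0)$. For $t\in[0,T]$, let $\hat g_{ij}(t)$ be the direction of
$$(1-\chi)\,\hat g_{ij}(0)+\chi\,\hat e_{ij}(t-h),\qquad \chi=\min\{1,t/h\}. \tag{9}$$

We prove two statements by induction on $k=0,\dots,T/h$.

- $(\mathrm A_k)$ For every member of $\mathcal Y$, rule (9) defines a history up to time $kh$.
- $(\mathrm B_k)$ If two members agree on $[0,\theta]$, the corresponding trajectories of agent $i$ agree up to time $\min\{\theta+T_i,kh\}$.

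Both hold for $k=0$. Assume that they hold for some $k<T/h$.

*Step 2: the speed left for signalling.* Fix a member of $\mathcal Y$, a follower $j$ and a time $u\in[T_j,kh]$. For any unit vector $a$, another member agrees with this one until $u-T_j$ and has acceleration $\delta a$ afterwards. By $(\mathrm B_k)$, both give the same $v_j(u)$. By $(\mathrm A_k)$ and (4),
$$\|v_j(u)-v_r(u-T_j)-\delta T_ja\|\le w_1 .$$
Maximizing over $a$ yields
$$\|v_j(u)-v_r(u-T_j)\|\le w_1-\delta T_j. \tag{10}$$
For a leader $j$, (10) is trivial.

*Step 3: the extrapolation error.* Let $t\le kh$ and $s=s_{ij}(t)$. If $s=t$, then $\hat e_{ij}(t)=e_{ij}(t)$. Otherwise $s=\theta_i+T_j\ge T_j$ and $0<t-s\le T_i-T_j$. Then (10) and (5) give
$$\|\hat e_{ij}(t)-e_{ij}(t)\|\le\int_s^t\|v_j(u)-v_r(\theta_i)\|\,du\le\int_s^t\big(w_1-\delta T_j+\delta(u-s)\big)du\le\alpha L_{ij}. \tag{11}$$

*Step 4: the induction.* On $[kh,(k+1)h]$, the vector (9) is Lipschitz and uses only data up to time $kh$. It is nonzero for $k\ge1$ by (4), (8) and (11). For $k=0$ it is nonzero because $e_{ij}(t-h)$ lies within $2w_1h$ of $e_{ij}(0)$, and so makes an acute angle with $\hat g_{ij}(0)$. The law therefore determines all trajectories up to $(k+1)h$.

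Suppose that (3) first fails at some $t\in(kh,(k+1)h]$. The bounds (4) hold before $t$, and at $t$ by continuity. Hence $\|e_{ij}(t)\|\ge L_{ij}-2b'$ and
$$\|\hat e_{ij}(t-h)-e_{ij}(t)\|\le\alpha L_{ij}+2w_1h<\|e_{ij}(t)\|\sin\varepsilon .$$
So $\hat e_{ij}(t-h)$ lies in the open cone of half-angle $\varepsilon$ around $e_{ij}(t)$. If $t\le h$, then $\hat g_{ij}(0)$ lies in this cone too. The cone is convex, so it contains (9). Thus (3) holds at $t$, and this contradiction proves $(\mathrm A_{k+1})$.

Now let two members agree on $[0,\theta]$, and let $t\le\min\{\theta+T_i,(k+1)h\}$. Then $\theta_i(t-h)\le\theta$ and $s_{ij}(t-h)\le\min\{\theta+T_j,kh\}$. By $(\mathrm B_k)$, every term of $\hat e_{ij}(t-h)$ is the same for both members. Follower $i$ therefore receives the same signals, and causality gives $(\mathrm B_{k+1})$. For leaders the statement is immediate.

*Step 5: conclusion.* Take a follower with $T_i=T$. By $(\mathrm B_{T/h})$ with $\theta=0$, its velocity at time $T$ is the same for the two continuations $v_r(t)=\pm\delta tE_1$. For one of them, $\|\tilde v_i(T)\|\ge\delta T=w_1>w'$. This contradicts (4). ∎

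*Remark 2.* The depth is at least the Euclidean distance from any follower to its nearest leader. Extra edges and relay agents therefore cannot remove the limit. For $\delta=2\ \mathrm{m/s^2}$, $\varepsilon=1$ mrad, $b\ll\underline L$ and a follower $500$ m from the leaders, the error is at least about $0.8$ m/s on every graph.

### B. A Matching Law for EL Followers

**Assumption 3.** There is a set of followers, called *anchors*, each of which sees two leaders whose target bearings $g,g'$ satisfy $|g^Tg'|\le1-\mu$, where $\mu>0$. Every follower is joined to an anchor by a path of followers. A bound $\bar\Theta\ge\|\Theta_i\|$ is known.

Let $d_i$ be the length of a shortest such path from follower $i$, and put $\ell_a=\max_id_i$. If every follower that sees a leader has $d_i\le r$, then $\ell_a\le\ell+r$.

Anchors exist in the simulated formation of [1]. They also exist in every rigid Henneberg-type target of [2]. There each follower has two earlier neighbors in nonparallel directions [2, Lemma 1, Corollary 1], so repeatedly passing to an earlier follower ends at an anchor.

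In our law, each anchor encodes the leader motion in a stream of bits, which the followers relay by small sideways pulses. The law uses the offsets $q_i$, the constants $\delta,\varepsilon,\bar\Theta$, a common clock, and each follower's own position and velocity in the common frame.

*Routing.* Fix a shortest-path forest of followers rooted at the anchors. At each vertex with children, call one child with a largest subtree *heavy* and the others *light* [15]. Passing to a light child at least halves the subtree, so a path from a root has at most $K=\log_2n$ light edges. Set
$$\nu=\frac{L}{\ell_a+L},\quad \alpha=(1+\nu)\varepsilon,\quad \underline s=\sqrt{\delta\varepsilon LK},\quad s_i=\sqrt{\underline s^2+2\delta\alpha(\ell_a-d_i)},$$
$$h=20\,\varepsilon L/\underline s,\qquad \Delta=3dh+4\sqrt{\varepsilon L/(\mu\delta)} .$$
Here $s_i$ is the signalling speed of follower $i$, $h$ is the duration of one bit, and $\Delta$ is the message period.

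Put $T_i=0$ at the anchors. For a child $i$ of $j$, put $T_i=T_j+\alpha L_{ij}/s_j$ if $i$ is heavy, and $T_i=T_j+h$ if it is light. For a fixed target, $\Delta$ and all $T_i$ are $O(\sqrt\varepsilon)$.

*Encoding.* At time $k\Delta$, $k\ge0$, anchor $a$ solves $\sum_lP_{\hat g_{al}}(q_l+\hat y-p_a)=0$ for $\hat y$, the sum being over its two leaders. It rounds $\hat y$ to a nearest point $Z_k$ of the lattice $\delta\Delta^2\mathbb Z^d$. For $k\ge2$, message $k$ is the integer vector
$$D_k=(Z_k-2Z_{k-1}+Z_{k-2})/(\delta\Delta^2).$$
We show below that its entries lie in $\{-3,\dots,3\}$, so it takes $3d$ bits.

Let $Z(t)$ interpolate the points $(k\Delta,Z_k)$ linearly, with its first piece extended to $t<0$, and put
$$z(t)=\frac1\Delta\int_{t-3\Delta}^{t-2\Delta}Z(u)\,du. \tag{12}$$
For $k\ge2$, the points $Z_0,\dots,Z_{k-1}$ determine $z$ up to time $(k+1)\Delta$. Each tree has its own $z$.

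*Pulses.* Fix a smooth function $\psi$ supported in $[0,2]$, with $|\psi'|\le1$ and $(1+\nu)\psi(1)>1$. A pulse of follower $j$ with start time $t_1$, rise time $\tau$ and unit direction $a$ is the displacement
$$\pm\,s_j\tau\,\psi\big((t-t_1)/\tau\big)\,a .$$
Its speed is at most $s_j$. We call $t_1+\tau$ its *reading time*.

A follower $j$ with children sends bit $m\in\{0,\dots,3d-1\}$ of message $k$ by three consecutive pulses. They begin at time $k\Delta+T_j+mh$, and their common sign is the bit.

- The first is perpendicular to the target edge to the heavy child $i$ and has rise time $\alpha L_{ij}/s_j$.
- The second and third have directions $E_1$ and $E_2$ and rise time $2\alpha L/s_j$.

Together they last at most $10\alpha L/s_j\le h$. The heavy child reads the first pulse. A light child $i$ reads a pulse whose direction $a\in\{E_1,E_2\}$ satisfies $\|P_{g_{ij}^*}a\|\ge1/\sqrt2$; at least one of the two does. At the reading time, the child selects the sign whose predicted bearing is closer to $\hat g_{ij}$.

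*Control.* Let $\pi_i$ be the sum of the pulses of follower $i$. For $t\ge2\Delta$, its reference is
$$r_i(t)=q_i+z(t-T_i)+\pi_i(t). \tag{13}$$
On $[0,2\Delta]$, the reference starts from the follower's initial position and velocity and is given by Lemma 3. Any undefined case, which can arise only if (3) fails, is resolved by a fixed default. With $\xi_i=v_i-\dot r_i$ and $Y_i=Y_i(p_i,v_i,\dot r_i,\ddot r_i)$, the input is the standard sliding-mode law
$$u_i=-(1+\bar\Theta\|Y_i\|)\operatorname{sgn}\xi_i. \tag{14}$$
Along Filippov solutions, $\frac{d}{dt}\frac12\xi_i^TM_i\xi_i=\xi_i^T(u_i-Y_i\Theta_i)\le0$. Hence $p_i\equiv r_i$.

*Accuracy of the samples.* The anchor's estimate satisfies $\sum_lP_{\hat g_{al}}(\hat y-y)=-\sum_lP_{\hat g_{al}}e_{al}$. The matrix on the left has smallest eigenvalue $1-|\hat g^T\hat g'|$, and $\|P_{\hat g_{al}}e_{al}\|\le\varepsilon\|e_{al}\|$. So, for small $\varepsilon$ and in a fixed neighborhood of the target, $\|\hat y-y\|\le3\varepsilon L/\mu<\delta\Delta^2/4$. Consequently
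$$\|Z_k-y(k\Delta)\|_\infty<\tfrac34\delta\Delta^2. \tag{15}$$

**Lemma 3.** There is $\rho>0$, depending only on the target, with the following property for all small $\varepsilon$. From any initial state with $\max_i\|\tilde p_i(0)\|\le\rho$, the followers can learn $Z_0$ and $Z_1$ by motion alone and join (13) at time $2\Delta$. Throughout, they avoid collisions and stay in the neighborhood where (15) holds.

The proof is in Appendix B.

**Theorem 2.** Fix the target, $\delta$ and $V$, and let Assumptions 1–3 hold. For all sufficiently small $\varepsilon$, and from every initial state with $\max_i\|\tilde p_i(0)\|\le\rho$, the law above is collision-free and achieves $(w,b)$ with
$$w=\sqrt{2\delta\varepsilon\ell_a}+C_d\sqrt{\delta\varepsilon L\,(\log_2n+1/\mu)},\qquad b=O(\sqrt\varepsilon). \tag{16}$$
The constant $C_d$ depends only on $d$. The threshold on $\varepsilon$ and the constant in $b$ may depend on the target, $\delta$ and $V$.

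*Proof:* We argue by induction over the sampling and reading times. Suppose that (15) has held and that all bits have been read correctly so far.

The second differences of $y$ at spacing $\Delta$ have norm at most $\delta\Delta^2$. By (15), $\|D_k\|_\infty<4$, so each message fits into $3d$ bits. Linear interpolation of $y$ has error at most $\delta\Delta^2/8$, which gives $\|Z(t)-y(t)\|\le\sqrt d\,\delta\Delta^2$ for $t\ge0$. Since $\dot z(t)=(Z(t-2\Delta)-Z(t-3\Delta))/\Delta$, for $t\ge3\Delta$ we obtain
$$\|\dot z-v_r\|\le(3+2\sqrt d)\,\delta\Delta,\qquad \|z-y\|\le\sqrt d\,\delta\Delta^2+3V\Delta. \tag{17}$$
For $t\le3\Delta$, the function $z$ is affine, with speed at most $V+O(\sqrt\varepsilon)$. Pulses have size $O(\varepsilon)$. Hence (13) gives $\|\tilde p_i\|=O(\sqrt\varepsilon)$ uniformly in $t\ge2\Delta$. This excludes collisions and preserves (15) at the next sample.

Next, let child $i$ read a bit of message $k$ from $j$ at time $t$. Then $t\in[k\Delta+T_j,(k+1)\Delta+T_j]$. Throughout this interval the child holds all earlier messages, so it can evaluate both $z(t-T_j)$ and $z(t-T_i)$. It therefore knows that
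$$e_{ij}(t)=e^0\pm Aa,\qquad e^0=q_j+z(t-T_j)-p_i(t),$$
where $A$ and $a$ are the known height and direction of the pulse.

Since $e^0=q_j-q_i+O(\sqrt\varepsilon)$, the two candidates subtend the angle $(2+o(1))A\|P_{g_{ij}^*}a\|/L_{ij}$ as $\varepsilon\to0$. For both kinds of children, $A\|P_{g_{ij}^*}a\|\ge(1+\nu)\psi(1)\,\varepsilon L_{ij}$. The angle thus exceeds $2\varepsilon$, and the bit is read correctly. By the definition of $T_i$, it is read no later than the child must start sending it. This closes the induction.

Condition (i) also holds. Between decision times the trajectories do not depend on the signals. A history can therefore be extended by applying a fixed rotation, of angle below $\varepsilon$, to each true bearing.

It remains to bound the velocity error. For $t\ge3\Delta+T_i$, (13) and (17) give
$$\|\tilde v_i\|\le(3+2\sqrt d)\,\delta\Delta+\delta T_i+s_i .$$
If $i$ is the heavy child of $j$, then
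$$s_j-s_i=\frac{2\delta\alpha L_{ij}}{s_j+s_i}\ge\frac{\delta\alpha L_{ij}}{s_j}=\delta(T_i-T_j).$$
So $\delta T_i+s_i$ does not increase along a heavy edge. Along a light edge it increases by at most $\delta h$. Using $\alpha\ell_a\le\varepsilon(\ell_a+L)$, we find
$$\delta T_i+s_i\le\sqrt{\underline s^2+2\delta\alpha\ell_a}+\delta hK\le\sqrt{2\delta\varepsilon\ell_a}+\sqrt{\delta\varepsilon L(K+2)}+20\sqrt{\delta\varepsilon LK}.$$
Finally, $\delta\Delta\le(60d+4/\sqrt\mu)\sqrt{\delta\varepsilon L}$, and (16) follows. ∎

**Corollary 1.** Consider a sequence of targets satisfying Assumptions 1–3, with $d$ and $\mu$ fixed, $L\log n=o(\ell)$ and $\ell_a\le(1+o(1))\ell$. For each target, let $W(\varepsilon)$ be the infimum of those $w$ for which some law achieves $(w,\varepsilon^{1/4})$ from all initial states in Theorem 2. Then
$$\liminf_{\varepsilon\to0}\frac{W(\varepsilon)}{\sqrt{2\delta\varepsilon\ell}}\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\frac{W(\varepsilon)}{\sqrt{2\delta\varepsilon\ell}}$$
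both tend to $1$ along the sequence.

*Proof:* Combine (6) and (16), noting that $\varepsilon_b/\varepsilon\to1$ when $b=\varepsilon^{1/4}$. ∎

*Remark 3.* If the anchors could send $Z_k$ by radio, each follower could track $q_i+z(t)$ with $\Delta=4\sqrt{\varepsilon L/(\mu\delta)}$. By (17), the error would be $O(\sqrt{\delta\varepsilon L/\mu})$ at every depth. The growth with $\ell$ is therefore caused by the absence of communication.

### C. Accuracy of Bearing-Rate Damping

For unit point masses, one has $M_i=I$, $C_i=0$, $G_i=0$, $Y_i=\dot\eta_i$ and $\Theta_i=1$, where $\eta_i$ is the auxiliary state of [1]. The law of [1], driven by the measured bearings, then reads
$$\begin{aligned}
u_i&=(1+\hat\Theta_i)\dot\eta_i-\beta\operatorname{sgn}(v_i-\eta_i),\qquad \dot{\hat\Theta}_i=-\Lambda_i\dot\eta_i^T(v_i-\eta_i),\\
\dot\eta_f&=-k_p\bar R^T(\hat g-g^*)-k_v\bar R^T\dot{\hat g}-\gamma\bar R^T\operatorname{diag}(P_{\hat g_k})\operatorname{sgn}\dot{\hat g}.
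\end{aligned} \tag{18}$$
The subscript $f$ denotes stacking over the followers. The gain condition of [1, Theorem 1] implies
$$\gamma\sqrt{\lambda^*}>\sqrt{n_f}\,\delta. \tag{19}$$
A law this strong also follows sufficiently smooth measurement errors exactly. Levant observed the analogous effect for exact differentiators [7], [8].

**Theorem 3.** Let Assumption 1 holds, and fix any positive gains in (18) that satisfy (19). Let the leaders be at rest, and let the followers start at rest on target with $\eta_i(0)=0$ and $\hat\Theta_i(0)=0$. For every $c\in(0,1)$ and all sufficiently small $\varepsilon$, there are $C^1$ rotations $Q_k(t)$, of angle below $\varepsilon$, such that every Filippov solution with $\hat g_k=Q_kg_k$ satisfies
$$\limsup_{t\to\infty}\max_i\|\tilde v_i(t)\|\ge\sqrt{2c\,\delta\varepsilon\kappa}. \tag{20}$$

*Proof:* The function $\frac12\|v_i-\eta_i\|^2+\hat\Theta_i^2/(2\Lambda_i)$ starts at zero and has derivative $-\beta\|v_i-\eta_i\|_1$. Hence $v_f\equiv\eta_f$, and $\ddot p_f$ is given by the second line of (18).

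Let $\varphi$ attain (2). Choose a scalar function $a(t)$ with $a(0)=\dot a(0)=0$, $|a|\le c\varepsilon$ and $|\ddot a|\le\delta/\kappa$. Let it first come to rest at $c\varepsilon$ and then obey $\ddot a=-(\delta/\kappa)\operatorname{sgn}a$. Its speed reaches $\sqrt{2c\varepsilon\delta/\kappa}$ periodically.

The motion $p^0=p^*+a\varphi$ thus satisfies (20), and $\|\ddot p_f^0\|\le\sqrt{n_f}\,\delta$. By (2), its bearings differ from the target bearings by angles of at most $c\varepsilon+O(\varepsilon^2)<\varepsilon$. Let $Q_k(t)$ be the smallest rotation taking $g_k(p^0(t))$ to $g_k^*$. We show that every solution equals $p^0$.

Put $x=p_f-p_f^0$, and let $\omega$ stack the vectors $\|e_k\|\dot{\hat g}_k$. Along $p^0$ one has $\hat g\equiv g^*$. For small $\varepsilon$, $x$ and $\dot x$, it follows that $\hat g-g^*=O(\|x\|)$ and
$$\omega=\operatorname{diag}(P_{g_k^*})\bar R\dot x+O(\varrho),\qquad \operatorname{diag}(P_{\hat g_k})\bar R\dot x=\omega+O(\varrho),$$
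where $\varrho=\|x\|+\varepsilon\|\dot x\|$ and the constants do not depend on $t$ or $\varepsilon$.

Every value $\zeta$ of the set-valued sign of $\dot{\hat g}$ satisfies $\omega^T\zeta=\|\omega\|_1\ge\sqrt{\lambda^*}\|\dot x\|-O(\varrho)$. Therefore, almost everywhere,
$$\frac{d}{dt}\frac{\|\dot x\|^2}{2}\le-\big(\gamma\sqrt{\lambda^*}-\sqrt{n_f}\,\delta\big)\|\dot x\|+O(\varrho+\|\dot x\|^2)\le-c_1\|\dot x\|+c_2\|x\|,$$
with $c_1,c_2>0$ by (19).

The speed $\|\dot x\|$ starts at zero and cannot increase while it exceeds $(c_2/c_1)\|x\|$. Hence $\|\dot x(t)\|\le(c_2/c_1)\max_{u\le t}\|x(u)\|$ as long as $x$ and $\dot x$ remain small. Since $x(0)=0$, Gronwall's inequality gives $x\equiv0$. ∎

## IV. Examples

In both examples, every follower has two nonparallel edges to agents listed before it, so Assumption 1 holds. The agent $A_2$ is an anchor with $\mu=1-1/\sqrt2$, and Corollary 1 applies. All comparisons take $\varepsilon\to0$ first and then $n\to\infty$.

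### A. Case 1: A Triangulated Strip

Place agents at $A_k=(k,\,k\bmod2)$ for $k=0,\dots,2m$, where $m\ge2$. The leaders are $A_0$ and $A_1$, and the edges are $A_kA_{k+1}$ and $A_kA_{k+2}$. Here $n=2m+1$, and both $\ell$ and $\ell_a$ equal $n+O(1)$. The optimal error is therefore $(1+o(1))\sqrt{2n\delta\varepsilon}$.

Identify the plane with $\mathbb C$ and take $\varphi(z)=(z-A_0)(z-A_1)$. On an edge $zz'$, the quotient
$$\frac{\varphi(z)-\varphi(z')}{z-z'}=z+z'-A_0-A_1$$
has imaginary part in $[-1,1]$. Thus $\varphi$ is feasible in (2), and $\kappa\ge2m(2m-1)$. By Theorem 3, the worst-case error of (18) is at least $(1-o(1))\,n\sqrt{2\delta\varepsilon}$, about $\sqrt n$ times the optimum.

### B. Case 2: A Chain of Levers

Add to the strip the followers $B_k=(k,\,2+(k\bmod2))$ for $k=2,\dots,2m$. Add the edge $B_2A_3$ and, whenever both ends exist, the edges $B_kB_{k+1}$, $B_{2j}A_{2j}$ and $B_{2j+1}A_{2j}$.

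There are now $n=4m$ agents. Degrees are at most $6$, and edge lengths lie in $[\sqrt2,\sqrt{10}]$. Both $\ell$ and $\ell_a$ equal $n/2+O(1)$, so the optimal error is $(1+o(1))\sqrt{n\delta\varepsilon}$.

Set $\varphi=0$ on the strip, and
$$\varphi(B_{2j})=2^{j}(0,1),\qquad \varphi(B_{2j+1})=2^{j-1}(1,3).$$
These two vectors are parallel to the edges $B_{2j}A_{2j}$ and $B_{2j+1}A_{2j}$, respectively. The increments of $\varphi$ along $B_{2j}B_{2j+1}$ and $B_{2j+1}B_{2j+2}$ are $2^{j-1}(1,1)$ and $2^{j-1}(-1,1)$, again parallel to their edges.

Only $B_2A_3$ has a transverse increment, and its size $\sqrt2$ equals the length of that edge. Hence $\kappa\ge2^m$. Theorem 3 with $c=1/2$ shows that the worst-case error of (18) is at least $2^{n/8}\sqrt{\delta\varepsilon}$, for every choice of gains satisfying (19).

## V. Conclusion

Under bounded bearing errors, no communication-free law that holds the formation can make the velocity error smaller than order $\sqrt{\delta\varepsilon\ell}$. For deep anchored formations with short edges, the optimum is asymptotically $\sqrt{2\delta\varepsilon\ell}$, whatever the rigidity eigenvalue. Bearing-rate damping can miss this value by an exponential factor.

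The matching law serves to establish sharpness. It relies on exact own-state measurements and on large accelerations, especially during start-up. We have not determined the optimal constant when edge lengths are comparable to the depth, nor the optimal error for rigid targets without anchors.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Call a history ending at $t_1$ *final* if none of its extensions violates $\|\tilde v_i\|\le w'$ or $\|\tilde p_i\|\le b'$ at a time $t\ge t_1$.

Suppose that no history is final. Start at time $0$ with the true bearings. Alternately extend the history to a violation and, using (i), by one unit of time. The union is a run with violations at arbitrarily late times, which contradicts (ii).

A final history therefore exists. Using (i), extend it by at least one unit of time while the leaders brake to rest. The result has the required properties. ∎

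*Proof of Lemma 2:* Put $\sigma=\sqrt{2\delta\alpha L_*/3}$ and $F(t)=(w_1+\sigma)t-\delta t^2/2$. This function increases on $[0,T]$, and
$$F(T)=\frac{(w_1+\sigma)^2-\sigma^2}{2\delta}=\alpha\ell .$$
Define $T_i\in[0,T]$ by $F(T_i)=\alpha\ell_i$. On an edge with $\tau=T_i-T_j>0$, one has $\ell_i-\ell_j\le\min\{L_{ij},\ell\}\le L_*$. Therefore
$$\sigma\tau+\tfrac12\delta\tau^2\le(w_1+\sigma-\delta T_i)\tau+\tfrac12\delta\tau^2=F(T_i)-F(T_j)\le\alpha L_*=\frac{3\sigma^2}{2\delta},$$
which forces $\delta\tau\le\sigma$. It follows that
$$\alpha L_{ij}\ge F(T_i)-F(T_j)=(w_1-\delta T_j)\tau+\sigma\tau-\tfrac12\delta\tau^2\ge(w_1-\delta T_j)\tau+\tfrac12\delta\tau^2 .\qquad\blacksquare$$

## Appendix B: Proof of Lemma 3

Choose $\rho$ so small that the following statements hold whenever all position errors are below $4\rho$ and $\varepsilon$ is small.

- No two agents coincide, and (15) is valid.
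- Moving one end of an edge by $\rho$, perpendicular to its target direction, turns its bearing by at least a fixed angle $\vartheta>0$.

During $[0,\Delta]$, each follower brakes to rest within distance $\rho$ of its starting point. At time $\Delta$, each anchor knows $Z_0$ and $Z_1$. A fixed enumeration of $\mathbb Z^{2d}$ encodes this pair as a positive integer $N$.

Divide $[\Delta,3\Delta/2]$ into one window for each forest edge, ordered from the roots outward. In its window, the parent makes $N$ straight round trips of amplitude $\rho$, perpendicular to the target edge, while all other followers rest.

The child monitors the angle between its current measurement and its measurement at the start of the window. This differs by less than $2\varepsilon$ from the true turning angle, which is monotone on each leg of a trip. For $\varepsilon<\vartheta/8$, the monitored angle therefore passes from below $\vartheta/4$ to above $3\vartheta/4$ exactly $N$ times. Thus the child learns $Z_0$ and $Z_1$.

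During $[3\Delta/2,2\Delta]$, each follower moves to the position and velocity that (13) prescribes at time $2\Delta$. That position is within $O(\sqrt\varepsilon)$ of the target, and the leaders move by only $O(\sqrt\varepsilon)$ during $[0,2\Delta]$. All these motions can be made $C^1$ with bounded acceleration, and with position errors at most $3\rho+O(\sqrt\varepsilon)<4\rho$. ∎
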